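\documentclass[leqno,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{mytheo}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{myexa}{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\sc The Posterior Predictive Conditional Density:\\
Exact Conditions on the Design for Consistency}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\small {\sc Abstract.} For arbitrarily dependent and adaptively chosen
covariates, we give a sharp bound on the limiting Bayes risk of the posterior
predictive conditional density, and we characterize the designs under which it
is consistent for every model and every prior.}
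\end{quote}

\begin{itemize}
\item[] {\em AMS Subject Class.} (2020): 62F15, 62G07, 62G20
\item[] {\em Key words and phrases:} conditional density, posterior predictive
distribution, sequential design, uniform countable additivity, recurrence.
\end{itemize}

\section{Introduction.}

A natural Bayesian estimator of the conditional density of a response given a
covariate is the posterior predictive conditional density, studied in Nogales
(2022a). Theorem 1 of Nogales (2022b) states that its Bayes risk tends to zero
and that it is strongly consistent. There the pairs $(X_n,Y_n)$ are i.i.d.\
given the parameter $\theta$, their joint law is dominated and identifiable,
and all the spaces are standard Borel.

Here we keep only the existence of a measurable conditional density, and we
determine which covariate sequences, or designs, preserve these conclusions.
The covariates may be nonstationary and may depend on each other, on $\theta$
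and on the earlier responses. A number $\delta\in[0,1]$ measures how far the
laws of $(\theta,X_n)$ are from being uniformly countably additive. We prove
that the total variation Bayes risk $r_n$ satisfies the sharp inequality
$$\limsup_n r_n\le 2\delta-\delta^2,$$
and that $\delta=0$ is necessary for consistency whatever response is recorded.
For an exogenous design, the largest value of $\limsup_n r_n$ over all models
and priors is exactly $\delta$. For these designs we also find the exact
condition for responses with finitely many values, which is strictly weaker,
and the exact condition for strong consistency. I.i.d.\ sampling has
$\delta=0$, as does any identically distributed design, however dependent.

The existing results in the tradition of Doob (1949) that are closest to ours
require some form of stationarity. Sun and Fong (2026) specialize Doob's theorem
to regression with i.i.d.\ covariates, and Choi and Ramamoorthi (2008) show that
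it can fail for independent observations with different laws. Berti et al.\
(2013) prove total variation convergence of predictive distributions for
dominated exchangeable, or conditionally identically distributed, sequences; see
Battiston and Cappello (2026) for an extension. They need no identifiability, so
we claim no novelty for removing it in the i.i.d.\ case. Al-Najjar and Shmaya
(2014) treat Bayesian prediction of stationary processes.

Arbitrary designs have been studied in learning theory, for losses averaged over
time and specially constructed rules. Our condition $\delta=0$ is an unaveraged
version, on the product of the parameter and covariate spaces, of Condition 1 of
Hanneke (2021, 2022). We borrow from that work the ideas of approximating the
target from a countable class and of hiding independent parameters on disjoint
sets. Our condition for finite responses resembles the one in Blanchard (2022),
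and Blanchard et al.\ (2023) find a similar distinction between finite and
infinite action sets in bandit problems. These results do not control the risk
at a given time, and ours cannot be deduced from a universally consistent rule:
in Example 4, $\delta=0$ and yet no estimator is consistent at almost every
$\theta$.

The two papers of Nogales also assert that the posterior predictive density
minimizes the Bayes risk for the squared $L^1$ loss. Example 6 shows that this is
not always so, and we therefore avoid the name ``Bayes estimator''. The other
examples give applications and show the limits of the theorem. The Appendix
collects the elementary facts on conditioning that we use.

\section{The framework.}

Let $(\Omega_1,\cA_1)$ and $(\Omega_2,\cA_2)$ be arbitrary measurable spaces and
$\mu$ a $\sigma$-finite measure on $\cA_2$. Passing to an equivalent measure, we
take $\mu$ to be a probability. A {\em model} consists of a probability space
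$(\Theta,\cT,Q)$, where $Q$ is the prior, and a jointly measurable function
$f_\theta(y|x)$ that is a probability $\mu$-density in $y\in\Omega_2$ for each
$(\theta,x)\in\Theta\times\Omega_1$.

A Markov kernel $\theta\mapsto P_\theta$ gives the law of the observations
$(X_n,Y_n)_{n\ge1}$. We write $\Pi$ for the joint law of the parameter and the
observations, $E$ for its expectation, and
$$\cF_n:=\sigma(X_1,Y_1,\dots,X_{n-1},Y_{n-1},X_n),\qquad
\varphi_n(y):=f_\theta(y|X_n).$$
Our only standing assumption is
\begin{equation}\label{model}
\Pi\big(Y_n\in B\,\big|\,\sigma(\theta)\vee\cF_n\big)=\int_B\varphi_n\,d\mu,
\qquad B\in\cA_2,\ n\ge1 .
\end{equation}
It places no restriction on the {\em design}, that is, on the way $X_n$ is
generated from $\theta$ and the past.

For a sub-$\sigma$-field $\cG$ and $g\in L^1(\Pi\times\mu)$, put
$g^{\cG}:=E_{\Pi\times\mu}(g\,|\,\cG\times\cA_2)$. The posterior predictive
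conditional density is $f_n^*:=\varphi_n^{\cF_n}$ (see the Appendix). An
{\em estimator} at time $n$ is any $\cF_n\times\cA_2$-measurable random
probability density. Let $\|g\|:=\frac12\int|g|\,d\mu$. For probability densities
$g$ and $h$,
$$\|g-h\|=\int(g-h)^+d\mu=\sup_{B\in\cA_2}\Big|\int_B(g-h)\,d\mu\Big|\le1,$$
so the $L^1$ loss for densities is twice the total variation loss for
distributions. The Bayes risk of $f_n^*$ is
$$r_n:=E\|f_n^*-\varphi_n\|.$$
Since $r_n^2\le E\|f_n^*-\varphi_n\|^2\le r_n$, squaring the loss does not affect
convergence to zero.

Let $\gamma_n$ be the law of $(\theta,X_n)$. The {\em defect} of the design is
\begin{equation}\label{defect}
\delta:=\sup\Big\{\lim_k\limsup_n\gamma_n(C_k)\colon\
C_k\in\cT\times\cA_1,\ C_k\downarrow\emptyset\Big\}.
\end{equation}

We say that the design has {\em no feedback} if, given $\theta$ and all the
covariates, the $Y_n$ are independent with densities $\varphi_n$. It is
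{\em exogenous} if, in addition, the covariate sequence is independent of
$\theta$. An exogenous design is just a law for that sequence, and it can be
combined with any model.

When there is feedback, changing the model would change the law of the
covariates, so we vary the model by recording a second response. An
{\em enlargement} of the experiment has parameter $(\theta,\eta)$ and responses
$(Y_n,Z_n)$. Here $\eta$ is independent of $\theta$ and $(X_n,Y_n)_{n\ge1}$ and,
given $\eta$ and these variables, the $Z_n$ are independent with jointly
measurable densities $g_{\theta,\eta}(\cdot|X_n)$ with respect to some
probability $\mu'$. An enlargement satisfies (\ref{model}) with the density
$f_\theta(y|x)g_{\theta,\eta}(z|x)$.

\begin{myprop}\label{prop}
(i) Suppose that, for $Q$-almost every $\theta$,
$$\lim_k\limsup_nP_\theta(X_n\in A_k)=0\quad\hbox{whenever }A_k\in\cA_1,\
A_k\downarrow\emptyset .$$
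Then $\delta=0$. This applies if, under each $P_\theta$, the laws of the $X_n$
are equal, or converge setwise to a probability, or have uniformly integrable
densities with respect to a probability that may depend on $\theta$.

(ii) Adding to $\theta$ a component $\eta$ independent of $(\theta,(X_n)_n)$ does
not change $\delta$. Thus enlargements preserve the defect, and the defect of an
exogenous design does not depend on the model.
\end{myprop}

\begin{proof}
(i) By Fatou's lemma,
$\limsup_n\gamma_n(C_k)\le\int\limsup_nP_\theta((\theta,X_n)\in C_k)\,dQ(\theta)$,
which tends to $0$ by dominated convergence.

(ii) Sets that do not involve $\eta$ show that the defect cannot decrease. Let
$C_k\downarrow\emptyset$ in the larger space and put
$q_k(t,x):=\Pi((t,\eta,x)\in C_k)$ for $(t,x)\in\Theta\times\Omega_1$. For
$\eps>0$ we have $\{q_k>\eps\}\downarrow\emptyset$ and
$\Pi((\theta,\eta,X_n)\in C_k)\le\eps+\gamma_n(q_k>\eps)$, so it cannot increase.
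\end{proof}

\section{Consistency of the posterior predictive conditional density}

The argument rests on four lemmas, proved in Section 4. The first says that,
outside a small set, a finite amount of information about $\theta$ nearly
determines the conditional density. The second says that such information is
eventually of no use for prediction, and bounds the cost of the small set. Its
part (i) is a form of the merging theorem of Blackwell and Dubins (1962).

\begin{mylemma}\label{approx}
For each $\eps>0$ there are sets $C_k\downarrow\emptyset$ in $\cT\times\cA_1$,
measurable maps $J_k$ on $\Theta$ with finitely many values, and bounded
measurable functions $h_k$ such that, for all $k$ and $n$,
$$\|\varphi_n-h_k(J_k(\theta),X_n,\cdot)\|\le\eps\quad
\hbox{a.s. on }\{(\theta,X_n)\notin C_k\}.$$
\end{mylemma}

\begin{mylemma}\label{side}
Let $J$ be a measurable function of $\theta$ with finitely many values, and let
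$\cG_n:=\cF_n\vee\sigma(J)$.

(i) $\lim_nE\|\varphi_n^{\cG_n}-f_n^*\|=0$.

(ii) Let $h$ be bounded and $\cG_n\times\cA_2$-measurable, and suppose that
$\|\varphi_n-h\|\le\eps$ a.s.\ outside an event $H$. With $p:=\Pi(H|\cG_n)$,
$$E\|\varphi_n-\varphi_n^{\cG_n}\|\le E(2p-p^2)+4\eps .$$
\end{mylemma}

Fix $\eps>0$ and $k$. Apply Lemma \ref{side} with $J=J_k(\theta)$,
$h=h_k(J,X_n,\cdot)$ and $H=\{(\theta,X_n)\in C_k\}$, and write $p_{n,k}$ for the
corresponding $p$. The triangle inequality gives
\begin{equation}\label{basic}
\limsup_nr_n\le\limsup_nE(2p_{n,k}-p_{n,k}^2)+4\eps .
\end{equation}
The function $2t-t^2$ is concave and increasing on $[0,1]$, and
$Ep_{n,k}=\gamma_n(C_k)$. Using Jensen's inequality and letting $k\to\infty$ and
then $\eps\to0$, we get
\begin{equation}\label{upper}
\limsup_nr_n\le2\delta-\delta^2 .
\end{equation}

If the design is exogenous the bound improves. Let
$q_k(x):=Q\{\theta\colon(\theta,x)\in C_k\}$ and $A_k:=\{q_k>\eps\}$, so that
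$A_k\downarrow\emptyset$. As $X_n$ is $\cG_n$-measurable and independent of
$\theta$,
\begin{align*}
E(2p_{n,k}-p_{n,k}^2)&\le\Pi(X_n\in A_k)+2E\big(p_{n,k}1_{\{X_n\notin A_k\}}\big)\\
&=\Pi(X_n\in A_k)+2E\big(q_k(X_n)1_{\{X_n\notin A_k\}}\big)
\le\gamma_n(\Theta\times A_k)+2\eps .
\end{align*}
Hence (\ref{basic}) yields, for exogenous designs,
\begin{equation}\label{upperexo}
\limsup_nr_n\le\delta .
\end{equation}

In the opposite direction, a risk of $\delta$ can be forced on any estimator.

\begin{mylemma}\label{lower}
Let $\mu'$ be a probability with infinitely many disjoint sets of positive
measure. Every experiment has an enlargement, with $\mu'$-densities
$g_{\theta,\eta}$, such that
$$\limsup_nE\|d_n-g_{\theta,\eta}(\cdot|X_n)\|^2\ge\delta$$
for all random probability $\mu'$-densities $d_n$ that depend measurably on
$\theta$, $(X_i,Y_i)_{i\ge1}$ and $Z_1,\dots,Z_{n-1}$.
\end{mylemma}

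Taking marginals does not increase the total variation distance, so the same
lower bound holds for estimators of the conditional density of $(Y_n,Z_n)$. It
also holds for the unsquared loss, which is larger. Suppose now that the design
is exogenous and that $\mu$ has infinitely many disjoint sets of positive
measure. Apply the lemma with $\mu'=\mu$ to the experiment in which $\theta$ and
the $Y_n$ are constant. With $\eta$ as parameter and $Z_n$ as response, we obtain
a model for which (\ref{upperexo}) is an equality.

Lemma \ref{lower} does not apply to responses with finitely many values. These
can be learned from repeated visits to the same region, as the next lemma shows.

\begin{mylemma}\label{cells}
Let the design be exogenous, $B\in\cA_2$, $\eps>0$ and
$a_\theta(x):=\int_Bf_\theta(y|x)\,d\mu(y)$. There is a countable measurable
partition of $\Omega_1$ with the following property. Let $N$ be a finite set of
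indices, chosen measurably from the covariates alone, such that $X_i$ lies in the
cell of $X_n$ for all $i\in N$. Let $\hat a$ be the proportion of $i\in N$ with
$Y_i\in B$, and $\hat a:=0$ if $N=\emptyset$. Then
$$E|\hat a-a_\theta(X_n)|\le\eps+E\min(1,|N|^{-1/2}).$$
\end{mylemma}

Let $\Omega_2$ be finite with at least two points, $\mu$ uniform, and the design
exogenous. Given a countable measurable partition of $\Omega_1$, let $V_n$ be the
number of $i<n$ such that $X_i$ lies in the cell of $X_n$. Consider the condition
\begin{equation}\label{revisit}
V_n\to\infty\ \hbox{ in probability, for every countable measurable partition.}
\end{equation}
Assume (\ref{revisit}), and take for $N$ in Lemma \ref{cells} the indices counted
by $V_n$. Then $\hat a$ is $\cF_n$-measurable and
$\int_Bf_n^*d\mu=E(a_\theta(X_n)|\cF_n)$, so that
$$\limsup_nE\Big|\int_B(f_n^*-\varphi_n)\,d\mu\Big|
\le2\limsup_nE|\hat a-a_\theta(X_n)|\le2\eps .$$
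Summing over the singletons $B$ and letting $\eps\to0$ shows that $r_n\to0$.

For the converse we use a two-point bound. Suppose that a success probability is
uniform on $\{1/3,2/3\}$ a priori and that $v$ trials are observed. The posterior
odds lie between $2^{-v}$ and $2^v$, so each value has posterior probability at
least $2^{-v-1}$. Thus
\begin{equation}\label{twopoint}
\hbox{every estimate has posterior mean absolute error at least }2^{-v}/6 .
\end{equation}
Given a partition, use a two-valued response and give each cell an independent
success probability of this kind. By exogeneity and (\ref{twopoint}),
$r_n\ge E(2^{-V_n})/6$. So (\ref{revisit}) is necessary for $r_n\to0$ in every
model.

We turn to strong consistency. The loss at the current covariate need not tend to
zero almost surely, even for i.i.d.\ sampling. If $X_n$ has infinite support in
$\mathbb N$ and $Y_n=\theta_{X_n}$ for independent fair bits $\theta_j$, the loss
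is $1/2$ whenever a new covariate value appears (compare Example 3.3 of Al-Najjar
and Shmaya (2014)). As in Nogales (2022b), we therefore evaluate the estimator at
one test covariate $X_0$, whose response is not observed.

Let $(X_n)_{n\ge0}$ be a design without feedback, and put
$\varphi_0:=f_\theta(\cdot|X_0)$,
$\cH_n:=\sigma(X_0,X_1,Y_1,\dots,X_n,Y_n)$ and $\cH_\infty:=\bigvee_n\cH_n$. The
posterior predictive conditional density at $X_0$ is $\varphi_0^{\cH_n}$, and
strong consistency means
\begin{equation}\label{strong}
\lim_n\varphi_0^{\cH_n}(y)=f_\theta(y|X_0),\qquad(\Pi\times\mu)\hbox{-a.e.}
\end{equation}
By the theorems of Fubini and Scheff\'e, this implies
$\|\varphi_0^{\cH_n}-\varphi_0\|\to0$ a.s. L\'evy's martingale theorem gives
$\varphi_0^{\cH_n}\to\varphi_0^{\cH_\infty}$ a.e.\ and in $L^1(\Pi\times\mu)$.
Hence (\ref{strong}) is equivalent to $\varphi_0^{\cH_\infty}=\varphi_0$ a.e.,
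and also to $E\|\varphi_0^{\cH_n}-\varphi_0\|\to0$.

Call the design {\em stationary} if it is the restriction of a sequence
$(X_n)_{n\in\mathbb Z}$ that is stationary given $\theta$. In that case attach
conditionally independent responses to all the indices. The reversed sequence
$(X_{-n},Y_{-n})_{n\ge1}$ satisfies (\ref{model}) and has defect $0$ by
Proposition \ref{prop}. Shifting the indices by $n+1$ shows that its risk
$r_{n+1}$ equals $E\|\varphi_0^{\cH_n}-\varphi_0\|$. So (\ref{upper}) gives
(\ref{strong}).

For an exogenous design much less is needed. Call it {\em recurrent} if
\begin{equation}\label{rec}
\Pi(X_0\in A,\ X_n\in A\hbox{ for only finitely many }n)=0,\qquad A\in\cA_1 .
\end{equation}
Then, for any countable measurable partition, the cell of $X_0$ is a.s.\ visited
infinitely often. Apply Lemma \ref{cells} at the index $0$, taking for $N$ the
first $m$ visits to that cell at positive times. This gives an
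$\cH_\infty$-measurable $\hat a$ with
$E|\hat a-\int_B\varphi_0\,d\mu|\le\eps+m^{-1/2}$. As $\eps$ and $m$ are
arbitrary,
$$\int_B\varphi_0\,d\mu=E\Big(\int_B\varphi_0\,d\mu\,\Big|\,\cH_\infty\Big)
=\int_B\varphi_0^{\cH_\infty}d\mu\quad\hbox{a.s.},\qquad B\in\cA_2 .$$
Thus $\varphi_0$ and $\varphi_0^{\cH_\infty}$ have the same
$(\Pi\times\mu)$-integral over every measurable rectangle, and (\ref{strong})
follows.

Suppose instead that (\ref{rec}) fails for some $A$, and that there are two
$\mu$-densities $u,u'$ with disjoint supports. Let $\theta$ be uniform on
$\{1/3,2/3\}$, and let $f_\theta(\cdot|x)$ be $\theta u+(1-\theta)u'$ for
$x\in A$ and $u$ otherwise. If $V$ is the number of $n\ge1$ with $X_n\in A$, then
(\ref{twopoint}) gives
$E\|\varphi_0^{\cH_n}-\varphi_0\|\ge E(1_A(X_0)2^{-V})/6>0$ for all $n$, and
(\ref{strong}) fails.

We collect these conclusions in the main theorem.

\begin{mytheo}
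Consider an experiment satisfying (\ref{model}), with arbitrary measurable
spaces, an arbitrary prior, and a design of defect $\delta$.
\begin{itemize}
\item[(a)] $\limsup_nr_n\le2\delta-\delta^2$. In particular, if $\delta=0$, the
Bayes risks of the posterior predictive conditional density and distribution tend
to zero for the $L^1$ and total variation losses and for their squares.

\item[(b)] There is an enlargement, with integer-valued $Z_n$, in which the total
variation Bayes risk of every sequence of estimators has upper limit at least
$\delta$. Hence $r_n\to0$ in every enlargement if and only if $\delta=0$.

\item[(c)] Fix an exogenous design, and let $\mu$ have infinitely many disjoint
sets of positive measure. The maximum of $\limsup_nr_n$ over all models is exactly
$\delta$. The same is true for the squared total variation loss.

\item[(d)] Fix an exogenous design, and let $\mu$ be uniform on a finite set with
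at least two points. Then $r_n\to0$ for every model if and only if
(\ref{revisit}) holds.

\item[(e)] Strong consistency (\ref{strong}) holds for every stationary design
without feedback, even if its law depends on $\theta$. For a fixed exogenous
design, and $\mu$ with two disjoint sets of positive measure, it holds for every
model if and only if the design is recurrent.
\end{itemize}
\end{mytheo}

Example 3 shows that the bound in (a) is attained for every value of $\delta$. A
sample that is i.i.d.\ given $\theta$ has a stationary design without feedback
and with $\delta=0$. So (a) and (e) contain all the convergence statements in
Theorem 1 of Nogales (2022b).

\section{Proof of the Lemmas}

\begin{proof}[Proof of Lemma \ref{approx}]
Let $\gamma:=\sum_n2^{-n}\gamma_n$. The function $f$ belongs to
$L^1(\gamma\times\mu)$, and the finite linear combinations of indicators of
measurable rectangles $T\times A\times B$ are dense in this space. Choose such a
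combination $u_k$ at distance at most $2^{-k}$ from $f$. It depends on $\theta$
only through a finite vector $J_k(\theta)$ of indicators, say
$u_k(\theta,x,y)=h_k(J_k(\theta),x,y)$.

Put $e_k(\theta,x):=\|f_\theta(\cdot|x)-u_k(\theta,x,\cdot)\|$. Since
$\sum_ke_k$ is $\gamma$-integrable, the set $D:=\{\sum_ke_k=\infty\}$ is null for
every $\gamma_n$. The sets
$$C_k:=\Big\{\sup_{l\ge k}e_l>\eps\Big\}\setminus D$$
decrease to $\emptyset$, and $e_k\le\eps$ outside $C_k\cup D$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{side}]
(i) Let $\pi_{n,j}:=\Pi(J=j|\cF_n)$, and let $s$ be the sign of
$\varphi_n^{\cG_n}-f_n^*$. Being $\cG_n\times\cA_2$-measurable, it has the form
$s=\sum_j1_{\{J=j\}}s_j$, where each $s_j$ is $\cF_n\times\cA_2$-measurable and
$|s_j|\le1$. The variables $s_j(Y_n)$ are $\cF_{n+1}$-measurable, so (A3) of the
Appendix gives
$$E\int s\varphi_n^{\cG_n}d\mu=E\int s\varphi_n\,d\mu
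=\sum_jE\big(1_{\{J=j\}}s_j(Y_n)\big)=\sum_jE\big(\pi_{n+1,j}s_j(Y_n)\big).$$
Since $\int s_jf_n^*d\mu$ is $\cF_n$-measurable, we also have
$$E\int sf_n^*d\mu=\sum_jE\int\pi_{n,j}s_jf_n^*d\mu
=\sum_jE\int\pi_{n,j}s_j\varphi_n\,d\mu=\sum_jE\big(\pi_{n,j}s_j(Y_n)\big).$$
Subtracting,
$$2E\|\varphi_n^{\cG_n}-f_n^*\|\le\sum_jE|\pi_{n+1,j}-\pi_{n,j}| .$$
The sum has finitely many terms and each $(\pi_{n,j})_n$ is a bounded martingale,
so the right side tends to $0$.

(ii) We omit the index $n$ and put $W:=1-1_H$. Then
$$\varphi^{\cG}\ge(W\varphi)^{\cG}=(1-p)h+(W(\varphi-h))^{\cG},$$
and therefore
$$\varphi-\varphi^{\cG}\le p\varphi+(1-p)(\varphi-h)-(W(\varphi-h))^{\cG}.$$
Both $\varphi$ and $\varphi^{\cG}$ are probability densities. Integrating positive
parts, we find
$$\|\varphi-\varphi^{\cG}\|\le p+2\|\varphi-h\|+2\|(W(\varphi-h))^{\cG}\| .$$
Use this bound outside $H$ and the bound $1$ on $H$. As conditioning is an $L^1$
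contraction,
$$E\|\varphi-\varphi^{\cG}\|\le\Pi(H)+E(Wp)+4E\big(W\|\varphi-h\|\big)
\le Ep+E\big((1-p)p\big)+4\eps .\qedhere$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
We first concentrate the defect on disjoint sets, by the usual gliding hump
argument. Suppose that $n_1<\dots<n_{l-1}$ have been chosen. Take a sequence
$(C_k)$ as in (\ref{defect}) with $\lim_k\limsup_n\gamma_n(C_k)>\delta-1/l$. Among
its terms choose $D_l$ with $\gamma_{n_i}(D_l)\le2^{-l}$ for all $i<l$. Then
choose $n_l>n_{l-1}$ with $\gamma_{n_l}(D_l)>\delta-1/l$. The sets
$G_l:=D_l\setminus\bigcup_{i>l}D_i$ are disjoint, and
$$\gamma_{n_l}(G_l)\ge\delta-1/l-2^{-l}.$$

Let $B_{i,c}$, $i,c\ge1$, be disjoint sets of positive $\mu'$-measure, and let
$u_{i,c}:=1_{B_{i,c}}/\mu'(B_{i,c})$. Let $\eta$ have independent coordinates
$\eta_{l,i}$, for $l\ge1$ and $1\le i\le ln_l$, with $\eta_{l,i}$ uniform on
$\{1,\dots,l\}$. Define
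$$g_{\theta,\eta}(\cdot|x):=\frac1{l\,n_l}\sum_{i=1}^{l\,n_l}u_{i,\eta_{l,i}}
\quad\hbox{if }(\theta,x)\in G_l,$$
and $g_{\theta,\eta}(\cdot|x):=1$ outside $\bigcup_lG_l$.

Fix $l\ge2$ and condition on $\theta$, $(X_i,Y_i)_{i\ge1}$ and
$Z_1,\dots,Z_{n_l-1}$. Call $i\le l\,n_l$ {\em unseen} if there is no $m<n_l$ with
$(\theta,X_m)\in G_l$ and $Z_m\in\bigcup_cB_{i,c}$. A proportion at least $1-1/l$
of the indices are unseen. For each of them the likelihood of
$Z_1,\dots,Z_{n_l-1}$ does not involve $\eta_{l,i}$, which is therefore still
uniform.

Let $S$ be the union of the sets $B_{i,\eta_{l,i}}$ over the unseen $i$. The
conditional expectation of $\int_Sd_{n_l}d\mu'$ is at most
$l^{-1}\sum_{i,c}\int_{B_{i,c}}d_{n_l}d\mu'\le1/l$. On the event
$\{(\theta,X_{n_l})\in G_l\}$ the true density gives $S$ mass at least $1-1/l$, so
the conditional expected loss there is at least $1-2/l$. By Jensen's inequality,
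$$E\|d_{n_l}-g_{\theta,\eta}(\cdot|X_{n_l})\|^2\ge(1-2/l)^2\gamma_{n_l}(G_l).$$
It remains to let $l\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cells}]
The jointly measurable function $a_\theta(x)$ is $\cT_0\times\cA_1$-measurable for
some countably generated $\cT_0\subset\cT$. Let $(b_j)$ be a dense sequence in the
separable space $L^1(\Theta,\cT_0,Q)$. Assign to each $x$ the first $j$ such that
$\int|a_\theta(x)-b_j(\theta)|\,dQ(\theta)\le\eps/2$. By Fubini's theorem this
defines a measurable partition, and
$\int|a_\theta(x)-a_\theta(x')|\,dQ(\theta)\le\eps$ when $x$ and $x'$ share a cell.

Condition on all the covariates. This fixes $N$, and $\theta$ still has law $Q$.
If $N=\emptyset$ the error is at most $1$. Otherwise put
$\bar a:=|N|^{-1}\sum_{i\in N}a_\theta(X_i)$. The conditional expectation of
$|\bar a-a_\theta(X_n)|$ is at most $\eps$. Given $\theta$ as well, $\hat a$ is an
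average of $|N|$ independent indicators and has mean $\bar a$. So the conditional
expectation of $|\hat a-\bar a|$ is at most $|N|^{-1/2}$.
\end{proof}

\section{Examples.}

Below, $\lambda$ denotes Lebesgue measure.

\begin{myexa}
(Designs with feedback.) Let $\Omega_1=[0,1]^d$. At each step, with probability
$1-\rho$ the covariate is drawn from a density bounded by a constant $c$, and with
probability $\rho$ it is chosen freely. The density and the free choice may depend
on $\theta$ and on the whole past. For $\rho=0$ these are smoothed designs, as in
Bhatt et al.\ (2023). Since $\gamma_n(C)\le\rho+c\,(Q\times\lambda)(C)$, we have
$\delta\le\rho$. So $\limsup_nr_n\le2\rho-\rho^2$ for every model and prior.

Consider next the autoregression $Y_n=m_\theta(Y_{n-1})+\xi_n$, with $X_n=Y_{n-1}$
and any initial value. Each $m_\theta$ is bounded and, given $\theta$, the
innovation $\xi_n$ is independent of the past with density $w_\theta$. Both
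functions are jointly measurable. If $A_k\downarrow\emptyset$, then
$$\sup_{n\ge2}P_\theta(X_n\in A_k)\le
\sup_{|a|\le\sup|m_\theta|}\int_{A_k}w_\theta(y-a)\,dy\longrightarrow0$$
by Dini's theorem. So $r_n\to0$ for every prior on the regression function and the
innovation density, with no smoothness or ergodicity assumption.
\end{myexa}

\begin{myexa}
(Exogenous designs.) A deterministic sequence $(x_n)$ of distinct points of $[0,1)$
has $\delta=1$, as the sets $\{x_n\colon n\ge k\}$ show. It also violates
(\ref{revisit}). A single random shift changes this: if $U$ is uniform on $[0,1)$,
the design $X_n=x_n+U\pmod1$ has $\delta=0$.

The design $X_n=\lfloor U+\log n\rfloor$ tends to infinity, so it has $\delta=1$.
But $\Pi(X_{n-m}\ne X_n)\le\log(n/(n-m))\to0$ for each $m$, and the sequence is
monotone, so (\ref{revisit}) holds. Thus the conditions in (c) and (d) differ.
\end{myexa}

\begin{myexa}
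(The bound in (a) is attained.) Fix $t\in[0,1]$. Let $\theta=(s_n,c_n)_{n\ge1}$
have independent coordinates, with $s_n$ uniform on $[0,1]$ and $c_n$ uniform on
$\{1,\dots,n\}$. We discard the null set where two $s_n$ coincide. The response to
$x$ is $c_m$ if $x=s_m$ for some $m$, and $0$ otherwise. Let $W_n$ be
Bernoulli$(t)$ and $U_n$ uniform on $[0,1]$, all independent of each other and of
$\theta$. Put $X_n:=s_n$ if $W_n=1$ and $X_n:=U_n$ otherwise.

Then $Y_n=W_nc_n$ a.s. Given $(W_n,c_n)$ and the past, $X_n$ is uniform, so
$(W_n,c_n)$ is independent of $\cF_n$. The predictive distribution gives mass $1-t$
to $0$ and $t/n$ to each of $1,\dots,n$. Hence
$$r_n=(1-t)t+t(1-t/n)\longrightarrow2t-t^2 .$$
From $\gamma_n(C)\le t+(Q\times\lambda)(C)$ we get $\delta\le t$, and (a) then
forces $\delta=t$. Under $\Pi$ the $X_n$ are i.i.d., so $\theta$ cannot be left out
of the definition (\ref{defect}).
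\end{myexa}

\begin{myexa}
(The average over the prior in (a) is essential.) Let $\Omega_1=[0,1)\cup\{*\}$ and
$\Omega_2=\{0,1\}$. Divide time into consecutive blocks of lengths $8^k$, $k\ge1$.
The $k$th grid divides $[0,1)$ into $8^k$ equal intervals. The parameter
$\theta=(\beta,(b_k,t_k,I_k)_{k\ge1})$ has independent uniform coordinates: $\beta$
and $b_k$ are bits, $t_k$ is a time in block $k$, and $I_k$ is an interval of the
$k$th grid. The response is $0$ at $*$, it is $1-\beta$ on
$\bigcup_{k\colon b_k=1}I_k$, and it is $\beta$ elsewhere.

Given $\theta$, draw independent variables $T_k,U_k$ as follows. If $b_k=0$, then
$T_k=t_k$ and $U_k$ is uniform on $[0,1)$. If $b_k=1$, then $T_k$ is uniform on
block $k$ and $U_k$ is uniform on $I_k$. Let $D_k$ be the interval of the $k$th grid
that contains $U_k$, and call $k$ {\em active} if
$U_k\notin D_1\cup\dots\cup D_{k-1}$. Put $X_{T_k}:=U_k$ for active $k$, and
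$X_n:=*$ at all other times. Then $P_\theta(X_n\in A)\le\lambda(A)$ for
$A\subset[0,1)$, so $\delta=0$ and $r_n\to0$.

We claim that the risk functions $\rho_n(\theta):=E(\|d_n-\varphi_n\|\,|\,\theta)$
of any estimators $d_n$ nevertheless satisfy
$$\int\limsup_n\rho_n(\theta)\,dQ(\theta)\ge\frac16 .$$
Put $\zeta_k:=\beta+b_k\pmod2$. Under $\Pi$, the variables $\beta$, $\zeta_k$,
$T_k$, $U_k$, $k\ge1$, are independent and uniform. So $k$ is active with
probability at least $6/7$, and the event $G:=\{U_k\notin D_l\hbox{ for all }k<l\}$
has $\Pi(G^c)\le\sum_l(l-1)8^{-l}=1/49$. On $G$ we have $Y_{T_k}=\zeta_k$ for every
active $k$. Hence, on $G$, the probability that $d_{T_k}$ assigns to $1$ coincides
with a function $m_k\in[0,1]$ of $(T_j,U_j)_{j\le k}$ and
$\zeta_1,\dots,\zeta_{k-1}$. The pair $(b_k,\zeta_k)$ is uniform and independent of
these variables. As $T_k=t_k$ when $b_k=0$,
$$\int\rho_{t_k}(\theta)\,dQ(\theta)\ge
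E\big(|m_k-\zeta_k|1_{\{b_k=0,\ k\ {\rm active}\}}\big)-\frac1{49}
\ge\frac14\cdot\frac67-\frac1{49}>\frac16 .$$
Fatou's lemma proves the claim.
\end{myexa}

\begin{myexa}
(Recurrence is not enough without exogeneity.) Let $\beta$ be a fair bit and let
$u,v,U_1,U_2,\dots$ be uniform on $[0,1]$, all independent. Put $X_0:=(u,v)$,
$X_n:=(u,U_n)$ for odd $n$, and $X_n:=(U_n,v)$ for even $n\ge2$. If $\beta=1$, the
parameter is $(1,u)$ and the response to $(x_1,x_2)$ is $1_{\{x_1=u\}}$. If
$\beta=0$, the parameter is $(0,v)$ and the response is $1_{\{x_2\ne v\}}$.

Under each $P_\theta$, the covariate $X_0$ belongs to an i.i.d.\ subsequence of the
design, so (\ref{rec}) holds, even conditionally on $\theta$. But almost surely the
observed responses are $1,0,1,0,\dots$, whereas the response to $X_0$ is $\beta$,
which is independent of $\cH_\infty$. So (\ref{strong}) fails.
\end{myexa}

\begin{myexa}
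(The estimator $f_n^*$ need not minimize the squared loss.) Let the $X_n$ be i.i.d.\
uniform on $\{1,2\}$, independent of $\theta=(\theta_1,\theta_2)$, and let
$Y_n=\theta_{X_n}$. Here $\theta_1,\theta_2$ are independent with law
$(\frac12,\frac14,\frac14)$ on $\{1,2,3\}$. This experiment is finite and
identifiable. With positive probability $X_n$ differs from all the earlier
covariates. The predictive law is then $(\frac12,\frac14,\frac14)$, and its
posterior expected squared total variation loss is
$\frac12\cdot\frac14+\frac12\cdot\frac9{16}=\frac{13}{32}$. The estimate
$(\frac35,\frac15,\frac15)$ gives
$\frac12\cdot\frac4{25}+\frac12\cdot\frac{16}{25}=\frac25<\frac{13}{32}$.

What does hold in general is $r_n\le2E\|d_n-\varphi_n\|$ for every estimator $d_n$,
because $d_n-f_n^*=(d_n-\varphi_n)^{\cF_n}$.
\end{myexa}

\section{Appendix.}

We record the properties of the operation $g\mapsto g^{\cG}$ used above.

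(A1) As a conditional expectation, it is a positive linear contraction of
$L^1(\Pi\times\mu)$, and bounded $\cG\times\cA_2$-measurable factors can be taken
outside it.

(A2) For $B\in\cA_2$ we have $\int_Bg^{\cG}d\mu=E(\int_Bg\,d\mu\,|\,\cG)$ a.s., and
$W^{\cG}=E(W|\cG)$ if $W$ does not depend on $y$. Both identities are checked by
integrating over rectangles $G\times B$ with $G\in\cG$. In particular, if $g$ is a
random probability density, so is $g^{\cG}$.

(A3) If $s$ is bounded and $(\sigma(\theta)\vee\cF_n)\times\cA_2$-measurable, then
$E\,s(Y_n)=E\int s\varphi_n\,d\mu$. For indicators of rectangles this is
(\ref{model}), and the monotone class theorem gives the general case.

By (\ref{model}) and (A2), $\int_Bf_n^*d\mu=\Pi(Y_n\in B|\cF_n)$. So $f_n^*$ is the
density of the predictive distribution of $Y_n$ given the earlier pairs and $X_n$.
Whenever $\theta$ has a regular posterior distribution $Q_n^*$ given $\cF_n$,
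Fubini's theorem gives $f_n^*(y)=\int f_\theta(y|X_n)\,dQ_n^*(\theta)$. For a
dominated i.i.d.\ sample, this is the estimator of Nogales (2022b) based on $n-1$
pairs and evaluated at $X_n$.

\section{References.}

\begin{itemize}
\item Al-Najjar, N.I., Shmaya, E. (2014) Learning the ergodic decomposition,
arXiv:1406.6670.

\item Battiston, M., Cappello, L. (2026) Limit theorems for almost conditionally
identically distributed random variables, arXiv:2611.28967.

\item Berti, P., Pratelli, L., Rigo, P. (2013) Exchangeable sequences driven by an
absolutely continuous random measure, Annals of Probability 41(3B), 2090--2102.

\item Bhatt, A., Haghtalab, N., Shetty, A. (2023) Smoothed analysis of sequential
probability assignment, arXiv:2303.04845.

\item Blackwell, D., Dubins, L. (1962) Merging of opinions with increasing
information, Annals of Mathematical Statistics 33, 882--886.

\item Blanchard, M. (2022) Universal online learning: an optimistically universal
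learning rule, Proceedings of the 35th Conference on Learning Theory.

\item Blanchard, M., Hanneke, S., Jaillet, P. (2023) Contextual bandits and
optimistically universal learning, arXiv:2301.00241.

\item Choi, T., Ramamoorthi, R.V. (2008) Remarks on consistency of posterior
distributions, arXiv:0805.3248.

\item Doob, J.L. (1949) Application of the theory of martingales, in Le Calcul des
Probabilit\'es et ses Applications, CNRS, Paris, 23--27.

\item Hanneke, S. (2021) Learning whenever learning is possible: universal learning
under general stochastic processes, Journal of Machine Learning Research 22;
arXiv:1706.01418.

\item Hanneke, S. (2022) Universally consistent online learning with arbitrarily
dependent responses, arXiv:2203.06046.

\item Nogales, A.G. (2022a) Optimal Bayesian estimation of a regression curve, a
conditional density, and a conditional distribution, Mathematics 10(8), 1213.

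\item Nogales, A.G. (2022b) The Bayes estimator of a conditional density:
consistency, arXiv:2206.12379.

\item Sun, W., Fong, E. (2026) On the design distribution for predictive Bayesian
regression, arXiv:2606.14544.
\end{itemize}

\end{document}
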